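\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,enumerate}
\usepackage{hyperref}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\pre{\mathrm{pre}\mathbb{E}}
\newcommand\Cert{\mathrm{Cert}}
\newcommand\Dom{\mathrm{Dom}}
\newcommand\calF{\mathcal{F}}
\newcommand\calC{\mathcal{C}}
\newcommand\calW{\mathcal{W}}
\newcommand\calP{\mathcal{P}}

\begin{document}
\title{Polynomial Probabilistic Invariants and the Bias of a Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Schreuder and Ong derive invariants of a probabilistic program from a sum-of-squares polynomial that contracts in expectation. The Doob martingales of its summands are dominated by an integrable function, and so they survive optional stopping.
We fix the code of a guard-free loop with affine updates, and ask for which biases of one coin there is such a polynomial, of any degree, that does not vanish on the initial state.
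We prove that the sets of biases that arise are exactly the effectively open subsets of $(0,1)$.
The same sets arise if one asks for any polynomial with a non-constant dominated Doob martingale, provided that the initial state may be a polynomial in uniform samples.
Thus on one fixed loop the method succeeds precisely when the bias is below Chaitin's $\Omega$. On another it succeeds for every computable bias, and yet fails for $99\%$ of all biases.
The construction encodes Diophantine equations in Nagata's counterexample to Hilbert's fourteenth problem.
\end{abstract}

\section{Introduction}

The probabilities in a probabilistic program are often its least certain part. The code is known, but a failure rate or the bias of a coin is a parameter, and one would like to know for which of its values an analysis goes through.
In this paper we study that question for the synthesis of martingale invariants.

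Barthe et al.~\cite{barthe} use Doob's decomposition to turn a polynomial in the program variables into a martingale. To draw conclusions about the end of the computation, one has to meet a precondition of the Optional Stopping Theorem (OST).
Schreuder and Ong~\cite{so} use the precondition that the martingale has an integrable uniformly dominating function (IUD). Building on Chakarov et al.~\cite{chakarov}, they secure it by searching for a sum-of-squares (SOS) polynomial $V$ whose expected value shrinks by a fixed factor in every step. We call such a $V$ a \emph{certificate}. We count only certificates that are not almost surely zero on the initial state, since the others yield the invariant $0=0$.

Now fix a loop without guards and with affine updates, and let its branch probabilities depend on the bias $\theta$ of one coin.
\begin{quote}
For which $\theta$ does a certificate exist? For which $\theta$ does any polynomial at all give a non-constant martingale that satisfies (IUD)?
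\end{quote}
If the loop doubles $x$ with probability $\theta$ and halves it otherwise, a certificate exists exactly when $\theta<1/5$. One might expect a similarly simple answer in general. The moments of such loops satisfy linear recurrences, and the biases with a certificate of a given degree form finitely many intervals with algebraic endpoints.

Our main result, Theorem~\ref{thm:main}, determines the possible answers when the degree is not bounded. For each of the two questions they are \emph{exactly the effectively open subsets of $(0,1)$}, that is, the unions of recursively enumerable families of rational open intervals.
The loops that realise these sets have invertible updates and a fixed number of variables and branches.
For the first question the initial state can be a single rational point.
For the second we use a different loop, whose initial state is a polynomial in uniform samples. At every bias outside the prescribed set, every non-constant Doob martingale of a polynomial then violates the conclusion of the OST at some finite stopping time.

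It follows that the existence of a certificate is undecidable for one fixed loop, with the bias as the only input. A critical bias need not be computable. Even success at every rational bias says almost nothing about a typical bias.
In the earlier undecidability results known to us (Sec.~\ref{sec:related}), the instance is encoded in the code of the system. Here the code is fixed, and the reachable states, the algebraic invariants and the conserved quantities are the same for all $\theta$.

The proof starts from Steinberg's version~\cite{steinberg} of Nagata's counterexample~\cite{nagata}, in which invariant polynomials correspond to plane curves through nine points of a cubic. We find a fixed set of linear conditions on such curves that divides a coefficient by $(n+1)^2$, where $3n+1$ is the degree of the curves. This forces the degrees of a certificate to solve a Diophantine equation. The same degrees determine an interval of biases on which the certificate contracts.

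\paragraph{Outline.}
Sec.~\ref{sec:background} collects the classical results that we use. Sec.~\ref{sec:loops} defines the loops and states the theorem. Sec.~\ref{sec:cubic} encodes equations by curves, and Sec.~\ref{sec:construction} builds the loop and proves it correct. Sec.~\ref{sec:examples} gives three examples and Sec.~\ref{sec:related} discusses related work. Two routine proofs are in the Appendix.

\section{Martingales, effectively open sets, and Diophantine equations}\label{sec:background}

A martingale $\{M_k\}$ satisfies \emph{(IUD)} if there is an integrable $G$ with $|M_k|\le G$ almost surely (a.s.) for all $k$. In that case $M_k$ converges a.s.\ and in $L^1$, and $M_T$ is integrable with $\E(M_T)=\E(M_0)$ for every stopping time $T$ \cite{so,williams}. A sufficient condition is
\begin{equation}\label{eq:summable}
\textstyle\sum_k \E|M_{k+1}-M_k|<\infty ,
\end{equation}
because we can take $G=|M_0|+\sum_k|M_{k+1}-M_k|$. A martingale that is merely bounded in $L^1$ still converges a.s.~\cite{williams}. The next lemma is an easy case of a theorem of Dubins and Freedman~\cite{df}; the Appendix has a proof.

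\begin{lemma}\label{lem:unbounded}
Let $\{M_k\}$ be a martingale for a filtration $\{\calF_k\}$ in which $\calF_0$ has no atoms. If $\sup_k\E|M_k|=\infty$, then $\E|M_T|=\infty$ for some a.s.\ finite stopping time $T$.
\end{lemma}

A set $U\subseteq(0,1)$ is \emph{effectively open} if it is the union of a recursively enumerable (r.e.) family of open intervals with rational endpoints.
We use three further facts. The SOS polynomials of degree at most $2d$ form a closed cone, described by positive semidefinite Gram matrices~\cite{bpt}. The first-order theory of the real field is decidable and has quantifier elimination~\cite{tarski}. Every r.e.\ set of tuples of natural numbers is a projection of the set of integer zeros of an integer polynomial (the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{mat}). We need the last fact in the following form, where $0\in\N$.

\begin{lemma}\label{lem:dprm}
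Write $s_n=(n+1)^{-2}$. There are constants $r\ge5$ and $\delta\ge1$ with the following property. For every r.e.\ set $E\subseteq\N^4$ there is an integer polynomial $D$ in $r$ variables, of degree at most $\delta$ in each and independent of the last, such that
\[
(n_1,\dots,n_4)\in E\iff \exists n_5,\dots,n_r\in\N\;.\;D(s_{n_1},\dots,s_{n_r})=0 .
\]
\end{lemma}

\begin{proof}
The set of tuples $((n_1+1)^2,\dots,(n_4+1)^2)$ with $(n_1,\dots,n_4)\in E$ is r.e., so it has a Diophantine definition. By representing a universal r.e.\ set and substituting an index, we may assume that the degree and the number of unknowns are bounded independently of $E$.
Every integer $z$ equals $a^2+b^2-c^2$ with $a,b,c\ge1$: choose $a$ such that $a^2-z=2b+1$ with $b\ge1$, and put $c=b+1$. Substituting such an expression for each unknown gives an equation in positive squares. Rewrite it in terms of their reciprocals, clear denominators, and add an unused variable.
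\qed
\end{proof}

\section{Linear loops with a bias and their invariants}\label{sec:loops}

\begin{definition}\rm\label{def:loop}
A \emph{biased linear loop} $\Pi$ consists of
\begin{enumerate}[(i)]
\item finitely many affine maps $F_j:\R^N\to\R^N$ with rational coefficients, called \emph{branches};
\item probabilities $p_j(\theta)$, which are affine functions of $\theta$ with rational coefficients, are positive on $(0,1)$, and sum to $1$;
\item an initial state $X^0=\iota(R)$, where $\iota$ is a polynomial map with rational coefficients, possibly constant, and $R$ is a finite vector of independent samples, uniform on $[1,2]$.
\end{enumerate}
Given a bias $\theta\in(0,1)$, each step chooses $j$ independently with probability $p_j(\theta)$ and sets $X^{k+1}=F_j(X^k)$.
\end{definition}

For each $\theta$ this is a linear probabilistic transition system with a single, always enabled transition. As for the Markov system in \cite[Sec.~6.2]{so}, exit conditions are expressed by stopping times. The $\sigma$-algebra $\calF_k$ is generated by $X^0$ and the first $k$ choices. The \emph{pre-expectation} of a function $h$ is $\pre(h)=\sum_jp_j\cdot(h\circ F_j)$. For measurable $h\ge0$ we have
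\begin{equation}\label{eq:shift}
p_j\cdot\E\big((h\circ F_j)(X^k)\big)\le \E\big(\pre(h)(X^k)\big)=\E\big(h(X^{k+1})\big).
\end{equation}
The \emph{Doob martingale} of a polynomial $P$ is
\[\textstyle
M_k=P(X^0)+\sum_{i=1}^k\big(P(X^i)-\pre(P)(X^{i-1})\big).
\]
If step $k+1$ takes branch $j$, then
\begin{equation}\label{eq:increment}
M_{k+1}-M_k=Q_j(X^k),\qquad\text{where } Q_j=P\circ F_j-\pre(P).
\end{equation}
We call the martingale \emph{constant} if $M_k=M_0$ a.s.\ for all $k$.

\begin{definition}\rm
A \emph{certificate} is an SOS polynomial $V$ such that $\pre(V)\le\alpha V$ on all of $\R^N$, for some $\alpha\in[0,1)$. It is \emph{vacuous} if $V(X^0)=0$ a.s. We define
\begin{itemize}
\item $\Cert(\Pi)$ as the set of biases for which there is a non-vacuous certificate;
\item $\Dom(\Pi)$ as the set of biases for which some polynomial has a non-constant Doob martingale that satisfies (IUD).
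\end{itemize}
\end{definition}

Certificates are the solutions of conditions (a1) and (a2) of \cite[Sec.~5.1]{so}, taken over all degrees. If $P^2$ is a summand of a certificate $V$, then
\begin{equation}\label{eq:decay}
\E\big(P(X^k)^2\big)\le\alpha^k\,\E\big(V(X^0)\big).
\end{equation}
By the Cauchy--Schwarz inequality, the Doob martingale of $P$ then satisfies \eqref{eq:summable}. If $V$ is vacuous, this martingale is a.s.\ zero.

\begin{example}
Start with $x=1$. In each step double $x$ with probability $\theta$, and halve it otherwise. The leading coefficient of a certificate of degree $2d$ gives $\theta4^d+(1-\theta)4^{-d}<1$, that is, $d\ge1$ and $\theta<1/(4^d+1)$. Conversely, $x^2$ is a certificate for $\theta<1/5$. So $\Cert(\Pi)=(0,1/5)$. The Doob martingale of $x$ satisfies \eqref{eq:summable} for all $\theta<1/3$, so here $\Dom(\Pi)$ is strictly larger.
\end{example}

\begin{theorem}[Characterisation]\label{thm:main}
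For $U\subseteq(0,1)$ the following are equivalent.
\begin{enumerate}[(i)]
\item $U$ is effectively open.
\item $U=\Cert(\Pi)$ for some biased linear loop $\Pi$.
\item $U=\Dom(\Pi')$ for some biased linear loop $\Pi'$.
\end{enumerate}
Both loops can be chosen with invertible branches, and with numbers of variables and branches that do not depend on $U$. The initial state of $\Pi$ can be a single rational point.
The loop $\Pi'$ can be chosen so that, for $\theta\notin U$, every non-constant Doob martingale of a polynomial has $\E|M_T|=\infty$ for some a.s.\ finite stopping time $T$.
\end{theorem}

One direction combines quantifier elimination with standard arguments about moment stability. It is proved in the Appendix.

\begin{proposition}\label{prop:open}
For every biased linear loop $\Pi$, the sets $\Cert(\Pi)$ and $\Dom(\Pi)$ are effectively open. The biases with a non-vacuous certificate of degree at most $2d$ form a finite union of open intervals with algebraic endpoints, computable from $\Pi$ and $d$.
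\end{proposition}

The next two sections prove the other direction.

\section{Diophantine equations and nine points on a cubic}\label{sec:cubic}

We use the points $(a,a^3)$ of the plane cubic $\eta=\xi^3$ with
\[
a\in A=\{-4,-3,-2,-1,0,1,2,3,5\}.
\]
The elements of $A$ sum to $1$, so $\pi(t):=\prod_{a\in A}(t-a)=t^9-t^8+\cdots$. As in \cite{steinberg}, the argument rests on a missing coefficient:
\begin{equation}\label{eq:gap}
\parbox{0.82\textwidth}{a form of degree $d$, evaluated at $(1,t,t^3)$, has degree at most $3d$ in $t$ and has no term $t^{3d-1}$.}
\end{equation}
Indeed, $i+3j=3d-1$ with $i,j\in\N$ implies $j\le d-1$, and so $i+j\ge d+1$.

Consider polynomials in $t$ with coefficients in any real vector space. We say that such a polynomial $f$ has \emph{type $n$} if its degree is at most $3$ and its coefficient of $t^2$ is $n$ times its coefficient of $t^3$. Equivalently, $\pi^nf$ has degree at most $9n+3$ and no term $t^{9n+2}$.

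\subsection{A system of linear constraints}

We call a triple $(f,g,f')$ \emph{linked} if it satisfies eight conditions: each combination below vanishes at the values of $t$ listed under it.
\begin{equation}\label{eq:link}
\begin{array}{c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
f & f' & g & f-g & 4f-3g-4f'\\
2,\,-2 & 2,\,-2 & 2,\,-1 & 0 & 1
\end{array}
\end{equation}
Put $\varphi_n=(t-2)(t+2)(t+n)$ and $\psi_n=\frac{2n}{n+1}(t-2)(t+1)(t+n+1)$.

\begin{lemma}\label{lem:link}
The linked triples of polynomials of type $n$ are exactly the triples $(\varphi_n,\psi_n,s_n\varphi_n)\cdot z$, with $z$ in the coefficient space.
\end{lemma}

\begin{proof}
For polynomials of type $n$, the first six conditions say that $f=\varphi_nz$, $f'=\varphi_nz'$ and $g=(t-2)(t+1)(t+n+1)z''$. The condition at $0$ reads $4nz=2(n+1)z''$, that is, $g=\psi_nz$. The condition at $1$ then reads
\[\textstyle
-12(n+1)z+12\frac{n(n+2)}{n+1}z+12(n+1)z'=0,
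\]
that is, $z'=z/(n+1)^2$.
\qed
\end{proof}

Fix $D=\sum_\beta D_\beta s^\beta$ as in Lemma~\ref{lem:dprm}, where $\beta$ ranges over $\{0,\dots,\delta\}^r$. We define a finite set $I$ of \emph{unknowns}, which stand for polynomials in $t_1,\dots,t_r$. It contains an unknown $f_\beta$ for each $\beta$, and an unknown $g_{\beta\nu}$ for each $\beta$ and each $\nu\in\{1,\dots,r\}$ with $\beta_\nu<\delta$.

A \emph{constraint} is a triple $(\gamma,\nu,a)$ with $\gamma\in\mathbb{Z}^I$, $1\le\nu\le r$ and $a\in A$. It demands that the combination of the unknowns with coefficients $\gamma$ vanishes at $t_\nu=a$. The set $\calC$ consists of
\begin{itemize}
\item for each $g_{\beta\nu}$, the eight constraints that link $(f_\beta,g_{\beta\nu},f_{\beta+1_\nu})$ in the variable $t_\nu$, where $1_\nu$ is the $\nu$-th unit vector;
\item the \emph{final} constraint, that $\sum_\beta D_\beta f_\beta$ vanishes at $t_1=1$.
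\end{itemize}

\begin{lemma}\label{lem:system}
Let $n_1,\dots,n_r\in\N$ and $s=(s_{n_1},\dots,s_{n_r})$. Suppose that $\calC$ has a non-zero solution in which every unknown has type $n_\nu$ in $t_\nu$, for every $\nu$. Then $D(s)=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:link}, $f_\beta=s^\beta f_0$ for all $\beta$, and $g_{\beta\nu}=0$ whenever $f_\beta=0$. Hence $f_0\ne0$. The same lemma shows that $f_0$ is $\varphi_{n_1}(t_1)$ times a polynomial in the other variables. Since $\varphi_{n_1}(1)\neq0$, it does not vanish at $t_1=1$. The final constraint says that $D(s)f_0$ does.
\qed
\end{proof}

The linked triples can be lifted from the cubic to the plane. Let $H_n$ be the space of polynomials in $\R[\xi,\eta]$ of degree at most $3n+1$ that vanish to order at least $n$ at all nine points. By \eqref{eq:gap}, each $f\in H_n$ satisfies $f(t,t^3)=\pi^n\bar f$ for some $\bar f$ of type $n$.

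\begin{lemma}[Lifting]\label{lem:lift}
For every $n\in\N$ there are $f,g\in H_n$ with $\bar f=\varphi_n$ such that, for $f'=s_nf$, each combination in \eqref{eq:link} vanishes to order at least $n+1$ at the points $(a,a^3)$ listed for it.
\end{lemma}

\begin{proof}
We have $\dim H_n\ge\binom{3n+3}{2}-9\binom{n+1}{2}=3n+3$, and the real polynomials of type $n$ form a space of dimension $3$. So the pairs $(f,g)\in H_n^2$ for which $(\bar f,\bar g)$ is a multiple of $(\varphi_n,\psi_n)$ form a space $L$ of dimension at least $(6n+6)-5=6n+1$.

The two requirements on $f'$ alone repeat those on $f$, so six remain. Each asks that some $h\in H_n$, linear in $(f,g)$, vanishes to order $n+1$ at a point $(a,a^3)$. Expand $h$ in the coordinates $\xi-a$ and $\chi:=\eta-\xi^3$. The requirement is that its $n+1$ coefficients of degree $n$ are zero. The coefficient of $(\xi-a)^n$ is $\bar h(a)\prod_{a'\ne a}(a-a')^n$, and on $L$ this is already zero by Lemma~\ref{lem:link}. Only $6n$ linear conditions are left, so there is a non-zero solution $(f,g)\in L$.

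Let $\chi^j$ be the highest power of $\chi$ that divides both $f$ and $g$. Then $j\le n$. The polynomial $\chi$ has degree $3$ and order $1$ at each of the nine points. So $f_1=f/\chi^j$ and $g_1=g/\chi^j$ lie in $H_{n-j}$ and meet the requirements with order $n-j+1$. They do not both vanish on the cubic. Hence $(\bar f_1,\bar g_1,s_n\bar f_1)$, formed in $H_{n-j}$, is a non-zero linked triple of type $n-j$. Lemma~\ref{lem:link} gives $s_n=s_{n-j}$, so $j=0$. Thus $(\bar f,\bar g)$ is a non-zero multiple of $(\varphi_n,\psi_n)$, and we rescale.
\qed
\end{proof}

\subsection{From curves to program variables}

We now apply Nagata's correspondence \cite{nagata,mukai}. Let $b(t)=(1,t,t^3)^{\mathsf T}$, and let $B$ be the $3\times9$ matrix with columns $b(a)$, $a\in A$. It has rank $3$. Fix a rational right inverse $B^+$ and a rational basis $\Sigma$ of $\ker B$, so that $|\Sigma|=6$.

Take variables $x_{\nu a}$ and $y_{\nu a}$ for $1\le\nu\le r$ and $a\in A$. For each $\nu$ and each $\sigma\in\Sigma$ there is a \emph{Nagata shear}
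\begin{equation}\label{eq:shear}
y_{\nu a}:=y_{\nu a}+\sigma_a\,x_{\nu a}\qquad\text{for all }a\in A.
\end{equation}
It preserves $B\rho_\nu$, where $\rho_\nu=(y_{\nu a}/x_{\nu a})_{a\in A}$. It therefore preserves the set
\[
Z=\{(x,y)\mid \text{all }x_{\nu a}>0,\text{ and each }B\rho_\nu=\lambda_\nu b(t_\nu)\text{ with }\lambda_\nu>0,\ t_\nu\in\R\}.
\]
We say that a polynomial $S(x,y)$ has \emph{degrees} $(d_\nu,e_{\nu a})$ if it is homogeneous of degree $d_\nu$ in each block $(y_{\nu a})_{a\in A}$, and of degree $e_{\nu a}$ in each pair $(x_{\nu a},y_{\nu a})$. We write $S^\circ(t_1,\dots,t_r)$ for its value at the point with all $x_{\nu a}=1$ and $y_\nu=B^+b(t_\nu)$.

\begin{lemma}[Restriction]\label{lem:restrict}
Let $S$ have degrees $(d_\nu,e_{\nu a})$ with $d_\nu\ge e_{\nu a}$ for all $\nu,a$, and suppose that its restriction to $Z$ is invariant under the Nagata shears. Then $S^\circ=0$ only if $S$ vanishes on $Z$. Moreover $S^\circ$ has degree at most $3d_\nu$ in $t_\nu$, has no term in $t_\nu^{3d_\nu-1}$, and is divisible by $(t_\nu-a)^{d_\nu-e_{\nu a}}$.
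\end{lemma}

\begin{proof}
Invariance under \eqref{eq:shear} extends to all natural multiples of $\sigma$, and then to all real multiples because $S$ is a polynomial. So any right inverse of $B$ may replace $B^+$ in the definition of $S^\circ$, and homogeneity gives
\[\textstyle
S(x,y)=S^\circ(t_1,\dots,t_r)\prod_{\nu,a}x_{\nu a}^{e_{\nu a}}\prod_\nu\lambda_\nu^{d_\nu}\qquad\text{on }Z.
\]
This proves the first claim, and the next two follow from \eqref{eq:gap}. For the last, use a right inverse that sends $b(a)$ to the $a$-th unit vector. Then each $y_{\nu a'}$ with $a'\ne a$ becomes a multiple of $t_\nu-a$. Every monomial of $S$ has at least $d_\nu-e_{\nu a}$ such factors.
\qed
\end{proof}

\begin{lemma}[Extension]\label{lem:extend}
Suppose that $D(s)=0$, where $s=(s_{n_1},\dots,s_{n_r})$. Then there are polynomials $S_i(x,y)$, $i\in I$, with degrees $d_\nu=3n_\nu+1$ and $e_{\nu a}=2n_\nu+1$, such that
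\begin{enumerate}[(i)]
\item each $S_i$ is invariant under the Nagata shears on the whole space;
\item $x_{\nu a}$ divides $\sum_i\gamma_iS_i$ for each $(\gamma,\nu,a)\in\calC$;
\item $S_{f_0}^\circ=\prod_\nu\pi(t_\nu)^{n_\nu}\varphi_{n_\nu}(t_\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $h\in H_{n_\nu}$, let $\tilde h(z_0,z_1,z_2)$ be the form of degree $3n_\nu+1$ with $\tilde h(1,\xi,\eta)=h$, and put
\[\textstyle
\hat h=\tilde h(B\rho_\nu)\cdot\prod_{a}x_{\nu a}^{2n_\nu+1}.
\]
Suppose that $h$ vanishes to order at least $j$ at $(a,a^3)$. Write $\tilde h$ in the coordinates $z_0$, $z_1-az_0$ and $z_2-a^3z_0$. Each monomial has degree at least $j$ in the last two, and these vanish on $b(a)$. So $\tilde h(B\rho_\nu)$ has degree at most $3n_\nu+1-j$ in $y_{\nu a}/x_{\nu a}$. It follows that $\hat h$ is a polynomial, and that $x_{\nu a}$ divides it if $h$ vanishes to order $n_\nu+1$ at $(a,a^3)$. It is linear in $h$, invariant under the shears, and has the required degrees in block $\nu$. Also $\hat h^\circ=h(t_\nu,t_\nu^3)$.

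Apply this in block $\nu$ to the pair given by Lemma~\ref{lem:lift} for $n_\nu$, and call the results $\hat f_\nu$ and $\hat g_\nu$. Set
\[\textstyle
S_{f_\beta}=s^\beta\prod_\mu\hat f_\mu,\qquad S_{g_{\beta\nu}}=s^\beta\,\hat g_\nu\prod_{\mu\ne\nu}\hat f_\mu .
\]
Then (i) and (iii) hold. For the linking constraints, (ii) follows from Lemma~\ref{lem:lift}. For the final constraint, the combination is $D(s)\prod_\mu\hat f_\mu=0$.
\qed
\end{proof}

\section{A loop with a prescribed set of biases}\label{sec:construction}

Let $U\subseteq(0,1)$ be effectively open. For $(n_1,\dots,n_4)\in\N^4$ put
\[
h_1=4^{n_1}9^{-n_2},\qquad h_0=4^{n_3}9^{-n_4}.
\]
Let $E$ be the set of tuples for which the interval $(1-1/h_0,\,1/h_1)$ is non-empty and lies in one of the intervals enumerated for $U$. This set is r.e. The numbers $4^i9^{-j}$ with $i,j\in\N$ are dense in $(0,\infty)$, because $\log4/\log9$ is irrational. Hence for $\theta\in(0,1)$,
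\begin{equation}\label{eq:U}
\theta\in U\iff \theta h_1<1\text{ and }(1-\theta)h_0<1\text{ for some }(n_1,\dots,n_4)\in E.
\end{equation}
Take $D$ from Lemma~\ref{lem:dprm}, and $I$ and $\calC$ from Sec.~\ref{sec:cubic}. We build two loops $\Pi_q$, for $q\in\{1,2\}$, which differ only in their scaling factors. We will show that $\Cert(\Pi_2)=U=\Dom(\Pi_1)$.

\subsection{The construction}

\paragraph{Variables and degrees.}
The variables are the $x_{\nu a}$ and $y_{\nu a}$, a variable $w_i$ for each $i\in I$, a variable $v_c$ for each $c\in\calC$, and two more, $u_0$ and $u_1$. A monomial has the following \emph{basic degrees}:
\begin{itemize}
\item $\ell$, its total degree in the $w_i$ and the $v_c$;
\item $d_\nu$, its total degree in $(y_{\nu a})_{a\in A}$;
\item $e_{\nu a}$, its total degree in $x_{\nu a}$, $y_{\nu a}$ and the $v_c$ with $c$ of the form $(\gamma,\nu,a)$;
\item $m_0$ and $m_1$, its degrees in $u_0$ and $u_1$.
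\end{itemize}
The \emph{components} of a polynomial are obtained by collecting the terms that agree in all basic degrees. A \emph{grading} is an integer combination of basic degrees. We use the gradings $n_\nu:=d_\nu-e_{\nu0}$ and the $9r+1$ \emph{balance gradings}
\[
e_{\nu a}-2n_\nu-\ell\quad(1\le\nu\le r,\ a\in A),\qquad\quad m_0+m_1-e_{r0}.
\]
The balance gradings all vanish on a monomial exactly when
\begin{equation}\label{eq:balanced}
e_{\nu a}=2n_\nu+\ell,\qquad d_\nu=3n_\nu+\ell,\qquad m_0+m_1=2n_r+\ell .
\end{equation}

For $\lambda>0$ and a grading $\kappa$, let $[\lambda^\kappa]$ be the diagonal map that multiplies each variable $z$ by $\lambda^{\kappa(z)/q}$. If $\kappa$ has the same value on all monomials of $Q$, then composing with $[\lambda^\kappa]$ multiplies $|Q|^q$ by $\lambda^{\kappa(Q)}$. The map has rational coefficients when $\lambda$ is the square of a rational.

\paragraph{Branches.}
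Let $J=6r+|\calC|+2(9r+1)$. This is the number of branches in the first three rows of the following table. Variables that are not mentioned keep their values.
\begin{center}
\renewcommand\arraystretch{1.25}
\begin{tabular}{|l|l|c|}
\hline
 & update & probability\\ \hline
(S1) & each Nagata shear \eqref{eq:shear} & $1/(4J)$ each\\
(S2) & $w:=w+\gamma$ and $v_c:=v_c-x_{\nu a}$, for each $c=(\gamma,\nu,a)\in\calC$ & $1/(4J)$ each\\
(D1) & $[(4J^2)^{\kappa}]$ and $[(4J^2)^{-\kappa}]$, for each balance grading $\kappa$ & $1/(4J)$ each\\
(D2) & $[4^{\ell}]$ & $1/16$\\
(Swap) & $[4^{-m_0-m_1}]$, then exchange $u_0$ and $u_1$ & $3/16$\\
(Heads) & $[4^{n_1-m_0}]\circ[9^{-n_2}]$ & $\theta/2$\\
(Tails) & $[4^{n_3-m_1}]\circ[9^{-n_4}]$ & $(1-\theta)/2$\\ \hline
\end{tabular}
\end{center}
We call the branches (S1) and (S2) \emph{shears}. All branches are invertible. The set $U$ enters only through the vector $\gamma$ of the final constraint, so the numbers of variables and branches do not depend on $U$.

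\paragraph{Initial state.}
We set $u_0=0$, and sample $u_1$ and all $x_{\nu a}$, $w_i$ and $v_c$. With further samples $\lambda_\nu$, $t_\nu$ and $\tau_{\nu\sigma}$ we set
\[\textstyle
y_{\nu a}=x_{\nu a}\cdot\big(\lambda_\nu B^+b(t_\nu)+\sum_{\sigma\in\Sigma}\tau_{\nu\sigma}\sigma\big)_a .
\]

Let $Y$ be the set of states with $(x,y)\in Z$ and $u_0u_1=0$. It has three properties.
\begin{description}
\item[(Y1)] Every $X^k$ lies in $Y$, because $X^0$ does and every branch preserves $Y$.
\item[(Y2)] A polynomial vanishes on $Y$ if and only if all its components do, because every map $[\lambda^\kappa]$ preserves $Y$.
\item[(Y3)] A polynomial that does not vanish on $Y\cap\{u_0=0\}$ is a.s.\ non-zero at $X^0$. One that does not vanish on $Y\cap\{u_1=0\}$ is non-zero at $X^1$ with positive probability.
\end{description}
Here and below, ``vanishes on'' means ``is identically zero on''. For (Y3), note that the initialisation parametrises $Y\cap\{u_0=0\}$ when the samples range over all reals with $x_{\nu a},\lambda_\nu>0$. The branch (Swap) maps this set onto $Y\cap\{u_1=0\}$.

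\subsection{Correctness}

We first treat the biases in $U$.

\begin{lemma}\label{lem:yes}
Let $\theta\in U$. There are polynomials $P_0,P_1$ and $\alpha\in(0,1)$ such that $V=|P_0|^q+|P_1|^q$ satisfies $\pre(V)\le\alpha V$ everywhere. The Doob martingale of $P_1$ is non-constant. Moreover $P_1$ is non-zero at the rational state $z^*\in Y\cap\{u_0=0\}$ given by $x_{\nu a}=1$, $y_\nu=B^+b(1/2)$, $w_{f_0}=u_1=1$, and all other variables $0$.
\end{lemma}

\begin{proof}
Choose $(n_1,\dots,n_4)\in E$ as in \eqref{eq:U}, and extend it so that $D(s_{n_1},\dots,s_{n_r})=0$. Since $D$ ignores its last variable, $n_r$ can be as large as we like. Take the $S_i$ from Lemma~\ref{lem:extend}. For $c=(\gamma,\nu,a)$ let $S'_c$ be the polynomial $(\sum_i\gamma_iS_i)/x_{\nu a}$. With $m=2n_r+1$, put
\[\textstyle
S=\sum_iw_iS_i+\sum_cv_cS'_c,\qquad P_0=S\,u_0^m,\qquad P_1=S\,u_1^m .
\]
The branches (S1) fix $S$. The branch (S2) for $c$ adds $\sum_i\gamma_iS_i-x_{\nu a}S'_c=0$ to it. All monomials of $P_0$ and $P_1$ satisfy \eqref{eq:balanced} with $\ell=1$ and with the chosen numbers $n_\nu$. So the $J$ branches (S1), (S2) and (D1) fix $P_0$ and $P_1$. Their total probability is $1/4$, and (D2) contributes a further $4/16$. Therefore
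\begin{align*}
\pre(|P_1|^q)&=\tfrac12\big(1+\theta h_1+(1-\theta)h_04^{-m}\big)|P_1|^q+\tfrac3{16}4^{-m}|P_0|^q,\\
\pre(|P_0|^q)&=\tfrac12\big(1+\theta h_14^{-m}+(1-\theta)h_0\big)|P_0|^q+\tfrac3{16}4^{-m}|P_1|^q.
\end{align*}
We can take $\alpha=\frac12+\frac12\max\{\theta h_1,(1-\theta)h_0\}+4^{-m}$, which is below $1$ for large $n_r$.

By Lemma~\ref{lem:extend}(iii), $P_1(z^*)=\prod_\nu\pi(\frac12)^{n_\nu}\varphi_{n_\nu}(\frac12)\ne0$. So $P_1(X^0)\ne0$ a.s., by (Y3). The shears fix $P_1$ and (D2) multiplies it by $4^{1/q}$. Hence the first increment of its Doob martingale is not a.s.\ zero.
\qed
\end{proof}

For the converse, fix any $\theta\in(0,1)$. Let $\calW$ be the set of polynomials $Q$ such that
\[\textstyle
\sup_k\E|Q(X^k)|^q<\infty\qquad\text{and}\qquad Q(X^k)\to0\text{ in probability}.
\]
This is a vector space. By \eqref{eq:shift}, applied to $|Q|^q$ and to the indicators of $|Q|>\varepsilon$, it is closed under composition with every branch.

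\begin{lemma}\label{lem:no}
If some member of $\calW$ does not vanish on $Y$, then $\theta\in U$.
\end{lemma}

\begin{proof}
We start with a bound on growth. Let $Q\in\calW$ not vanish on $Y$, and suppose that $|Q\circ F_j|^q=\mu_j|Q|^q$ on $Y$ for all $j$ in a set $K$ of branches. By (Y1), $\E|Q(X^{k+1})|^q\ge(\sum_{j\in K}p_j\mu_j)\,\E|Q(X^k)|^q$ for all $k$. By (Y3), $\E|Q(X^k)|^q$ is positive for $k=0$ or for $k=1$. As the sequence is bounded,
\begin{equation}\label{eq:growth}
\textstyle\sum_{j\in K}p_j\mu_j\le1 .
\end{equation}

Call a polynomial a \emph{piece} if it is a component of a member of $\calW$ and does not vanish on $Y$. The diagonal branches (D1), (D2), (Heads) and (Tails) multiply each monomial by scalars that depend only on its basic degrees. Group the terms of a member of $\calW$ according to this tuple of scalars. Each group is again in $\calW$, because by Lagrange interpolation the projection onto it is a polynomial in the composition operators. So every piece $P$ is a component of some $Q_P\in\calW$ that is an eigenvector of all diagonal branches. By (Y2), $Q_P$ does not vanish on $Y$. The eigenvalues for (D1) and (D2) determine the balance gradings and $\ell$, so these have the same values on all monomials of $Q_P$.

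\smallskip\noindent\emph{Step 1: every piece $P$ satisfies \eqref{eq:balanced}, with $\ell\le1$ and all $n_\nu\ge0$.}
Apply \eqref{eq:growth} to $Q_P$. If a balance grading were non-zero, one branch (D1) would contribute at least $4J^2/(4J)>1$. If $\ell\ge2$, then (D2) would contribute at least $1$ and (Heads) a positive amount. Finally, $2n_\nu+\ell=e_{\nu0}\ge0$ gives $n_\nu\ge0$.

\smallskip\noindent\emph{Step 2: on $Y$, both $P$ and $Q_P$ are invariant under every shear $F$.}
Each monomial of $Q_P\circ F-Q_P$ comes from a monomial of $Q_P$ by replacing some number $i\ge1$ of factors. For (S1), a factor $y_{\nu a}$ is replaced by a multiple of $x_{\nu a}$, so $d_\nu$ drops by $i$. For (S2), a factor $w_{i'}$ is replaced by a constant or $v_c$ by $-x_{\nu a}$, so $\ell$ drops by $i$. No other basic degree changes. The balance grading $e_{\nu0}-2n_\nu-\ell$ therefore takes the value $2i$ or $i$, respectively.

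Now $Q_P\circ F-Q_P$ lies in $\calW$, and by Step~1 none of its components is a piece. So they all vanish on $Y$. Moreover, the basic degrees of a new monomial determine $i$, and hence the basic degrees of the old one. So the components of $P\circ F-P$ are among those of $Q_P\circ F-Q_P$, and they vanish on $Y$ as well.

\smallskip\noindent\emph{Step 3: there is a piece with $\ell=1$.}
A piece with $\ell=0$ has the form $S(x,y)\,u_0^{m_0}u_1^{m_1}$, where $m_0m_1=0$ and $S$ has degrees $d_\nu=3n_\nu$ and $e_{\nu a}=2n_\nu$. By Step~2, Lemma~\ref{lem:restrict} applies to $S$. It shows that $S^\circ$ is $\pi(t_\nu)^{n_\nu}$ times a non-zero polynomial in the other variables, and that $S^\circ$ has no term in $t_\nu^{9n_\nu-1}$. For $n\ge1$, the coefficient of $t^{9n-1}$ in $\pi^n$ is $-n\neq0$. So all $n_\nu$ are $0$, and by \eqref{eq:balanced} the piece is a constant.

If all pieces were constants, every member of $\calW$ would be constant on $Y$. Since it tends to $0$ in probability along the run, it would vanish on $Y$, contrary to the hypothesis.

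\smallskip\noindent\emph{Step 4: the degrees of this piece solve the equation.}
The piece is $S\,u_0^m$ or $S\,u_1^m$, where $m=2n_r+1$ and
\[\textstyle
S=\sum_iw_iS_i(x,y)+\sum_cv_cS'_c(x,y).
\]
Each $S_i$ has degrees $d_\nu=3n_\nu+1$ and $e_{\nu a}=2n_\nu+1$. For $c=(\gamma,\nu,a)$, the polynomial $S'_c$ has the same degrees, except that this one $e_{\nu a}$ equals $2n_\nu$. The variables $w$ and $v$ are unconstrained on $Y$. So Step~2 shows that all $S_i$ and $S'_c$ are invariant on $Z$ under the Nagata shears, and that
\begin{equation}\label{eq:relation}
\textstyle\sum_i\gamma_iS_i=x_{\nu a}S'_c\quad\text{on }Z,\qquad\text{for each }c=(\gamma,\nu,a)\in\calC .
\end{equation}
If all $S_i$ vanished on $Z$, then so would all $S'_c$, and the piece would vanish on $Y$. Lemma~\ref{lem:restrict} therefore gives $S_i^\circ=\phi_i\prod_\nu\pi(t_\nu)^{n_\nu}$, where the $\phi_i$ have type $n_\nu$ in each $t_\nu$ and are not all zero. By \eqref{eq:relation}, $\sum_i\gamma_iS_i^\circ=(S'_c)^\circ$, which the same lemma shows to be divisible by $(t_\nu-a)^{n_\nu+1}$. Hence $\sum_i\gamma_i\phi_i$ vanishes at $t_\nu=a$. So the $\phi_i$ solve $\calC$, and Lemmas~\ref{lem:system} and~\ref{lem:dprm} give $(n_1,\dots,n_4)\in E$.

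\smallskip\noindent\emph{Step 5: the bias lies in the corresponding interval.}
Composing with (Swap) shows that $S\,u_0^m$ and $S\,u_1^m$ are both pieces. Let $P=S\,u_1^m$. By Step~2 we may apply \eqref{eq:growth} to $Q_P$ with all branches except (Swap). This gives
\[
\tfrac14+\tfrac4{16}+\tfrac12\theta h_1+\tfrac12(1-\theta)h_04^{-m}\le1,
\]
and so $\theta h_1<1$. In the same way, $P=S\,u_0^m$ gives $(1-\theta)h_0<1$. By \eqref{eq:U}, $\theta\in U$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:open}, each of (ii) and (iii) implies (i). Assume (i), and take the loops $\Pi_1$ and $\Pi_2$ above.

\emph{The loop $\Pi_2$.} For $\theta\in U$, Lemma~\ref{lem:yes} gives a certificate $V=P_0^2+P_1^2$ with $V(z^*)>0$. By (Y3), every certificate with $V(z^*)>0$ is non-vacuous. Conversely, suppose that there is a non-vacuous certificate for $\theta$. It has a summand $P^2$ that does not vanish on $Y$, and $P\in\calW$ by \eqref{eq:decay}. So $\theta\in U$ by Lemma~\ref{lem:no}. This proves $\Cert(\Pi_2)=U$. It also shows that a certificate with $V(z^*)>0$ exists exactly for $\theta\in U$, so we may replace the initial state by $z^*$.

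\emph{The loop $\Pi_1$.} For $\theta\in U$, the Doob martingale of $P_1$ from Lemma~\ref{lem:yes} is non-constant, and
\[
\E|M_{k+1}-M_k|\le2\,\E|P_1(X^{k+1})|\le2\alpha^{k+1}\,\E\big(V(X^0)\big).
\]
So it satisfies (IUD), by \eqref{eq:summable}. Now let $\theta\notin U$, and suppose that the Doob martingale of a polynomial is bounded in $L^1$. Its increments are then bounded in $L^1$ and tend to $0$ a.s. Branch $j$ is chosen independently of $X^k$ with probability $p_j>0$, so each polynomial $Q_j$ in \eqref{eq:increment} lies in $\calW$. By Lemma~\ref{lem:no} all $Q_j$ vanish on $Y$, and by (Y1) the martingale is constant. Hence every non-constant Doob martingale of a polynomial is unbounded in $L^1$. This proves $\Dom(\Pi_1)=U$. The law of $X^0$ has no atoms, so Lemma~\ref{lem:unbounded} supplies the stopping time.
\qed
\end{proof}

\section{Examples}\label{sec:examples}

Each example applies Theorem~\ref{thm:main}(ii) to a particular set $U$. It yields one fixed loop with a fixed rational initial state. We say that the method \emph{succeeds} at $\theta$ if there is a non-vacuous certificate of some degree. By part (iii), the same three sets also occur as $\Dom(\Pi')$.

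\subsection{Undecidability with the bias as the only input}

Let $U$ be the union of the intervals $(2^{-e-1},2^{-e})$ over all $e\in\N$ for which the $e$-th Turing machine halts. The method succeeds at the midpoint $3\cdot2^{-e-2}$ if and only if that machine halts. So success at a given rational bias is undecidable, even though the answer is the same throughout a known interval around each of these midpoints. Each fixed degree is decidable by Proposition~\ref{prop:open}. Hence no computable function of the bias bounds the least degree of a non-vacuous certificate.

\subsection{An uncomputable critical bias}

For $\theta_c\in(0,1)$, the interval $(0,\theta_c)$ is effectively open exactly when $\theta_c$ is the limit of a computable increasing sequence of rationals. These numbers are therefore exactly the thresholds $\theta_c$ for which some loop has $\Cert(\Pi)=(0,\theta_c)$. One of them is Chaitin's halting probability $\Omega$~\cite{chaitin}. For the corresponding loop, raising the degree gives lower bounds that converge to the critical bias, but there is no computable bound on the error that tends to zero.

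\subsection{Success at all computable biases, failure at most others}

We use a classical covering~\cite{kl}. Let $\varepsilon=1/100$. For each $e\in\N$, ask the $e$-th program for a rational approximation with error at most $\varepsilon2^{-e-3}$. If it answers, enumerate the open interval of radius $\varepsilon2^{-e-2}$ around the answer, intersected with $(0,1)$. The union $U$ contains every computable number in $(0,1)$ and has Lebesgue measure at most $\varepsilon$.

On the corresponding loop, the method succeeds for every rational, algebraic or otherwise computable bias, and in a neighbourhood of each. Yet if the bias is drawn uniformly from $(0,1)$, then with probability at least $0.99$ it fails in every degree.

\section{Related work, conclusions and further directions}\label{sec:related}

The objects of this paper come from Schreuder and Ong~\cite{so}, who combine the Doob martingales of \cite{barthe} with the persistence certificates of \cite{chakarov}. They prove soundness, and reduce the search in each fixed degree to SOS optimisation. Recently Schreuder et al.~\cite{swko} have used domination to synthesize invariants of linear loops from moment bounds on the run-time. Neither paper determines when an invariant exists in some degree.

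Several problems about invariants of affine programs can be solved without a degree bound. Hrushovski et al.~\cite{hopw} compute the strongest algebraic invariant of any guard-free affine program. M\"ullner et al.~\cite{mmk} compute all polynomial relations among the moments of bounded order, for a class that includes affine loops with constant probabilistic choice. They also show that this becomes impossible once guards are allowed. Our loops have no guards.

On the negative side, Monniaux~\cite{monniaux} proves that the existence of polyhedral invariants is undecidable for programs over linear arithmetic. Boundedness of matrix products~\cite{bt} and Lyapunov stability of polynomial vector fields~\cite{korda} are undecidable too. Ahmadi and Jungers~\cite{aj} show that switched linear systems of a fixed size can require Lyapunov polynomials of arbitrarily high degree. In all these results the system varies with the instance. Theorem~\ref{thm:main} gives undecidability for a single system with one probability parameter, and it identifies every possible dependence on that parameter. In form it resembles the characterisation of entropies of shifts of finite type by Hochman and Meyerovitch~\cite{hm}.

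Our proof borrows several ideas. The shears and their relation to plane curves are due to Nagata~\cite{nagata}; see also Mukai~\cite{mukai}. Nine points on $\eta=\xi^3$ with non-zero sum, and the argument in Step~3 of Lemma~\ref{lem:no}, are due to Steinberg~\cite{steinberg}. That special curves through nine points appear at parameter values indexed by integers is familiar from Sakai's theory of Painlev\'e equations~\cite{sakai}. Encoding a Diophantine equation by operators whose eigenvalues record degrees is an old device for differential equations; see Denef and Lipshitz~\cite{dl}. The Appendix uses standard arguments about moment stability of switched systems (see e.g.~\cite{om}). To our knowledge, the linked triples with their lifting, and the translation of degrees into intervals of biases, are new.

\subsection*{Conclusion}

For guard-free affine loops, the biases that admit a non-vacuous SOS certificate form an effectively open set, and every such set occurs. The same is true of the biases that admit a non-constant Doob martingale of a polynomial satisfying (IUD).

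We leave three questions open. Our loops start on a proper algebraic subset of the state space, and we do not know which sets occur when the initial state has a density, or when non-zero vacuous certificates are counted. We do not know whether a deterministic initial state suffices for $\Dom$. Finally, the number of variables is inherited from a universal Diophantine equation and is very large. It would be interesting to find the least dimension in which a critical bias can be uncomputable.

\begin{thebibliography}{99}
\bibitem{aj} Ahmadi, A.A., Jungers, R.M.: Lower bounds on complexity of Lyapunov functions for switched linear systems. arXiv:1504.03761 (2015)
\bibitem{barthe} Barthe, G., Espitau, T., Ferrer Fioriti, L.M., Hsu, J.: Synthesizing probabilistic invariants via Doob's decomposition. In: CAV (2016)
\bibitem{bpt} Blekherman, G., Parrilo, P.A., Thomas, R.R. (eds.): Semidefinite Optimization and Convex Algebraic Geometry. SIAM (2013)
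\bibitem{bt} Blondel, V.D., Tsitsiklis, J.N.: The boundedness of all products of a pair of matrices is undecidable. Systems Control Lett. \textbf{41} (2000)
\bibitem{chaitin} Chaitin, G.J.: A theory of program size formally identical to information theory. J. ACM \textbf{22} (1975)
\bibitem{chakarov} Chakarov, A., Voronin, Y.-L., Sankaranarayanan, S.: Deductive proofs of almost sure persistence and recurrence properties. In: TACAS (2016)
\bibitem{dl} Denef, J., Lipshitz, L.: Power series solutions of algebraic differential equations. Math. Ann. \textbf{267} (1984)
\bibitem{df} Dubins, L.E., Freedman, D.A.: On the expected value of a stopped martingale. Ann. Math. Statist. \textbf{37} (1966)
\bibitem{hm} Hochman, M., Meyerovitch, T.: A characterization of the entropies of multidimensional shifts of finite type. Ann. of Math. \textbf{171} (2010)
\bibitem{hopw} Hrushovski, E., Ouaknine, J., Pouly, A., Worrell, J.: Polynomial invariants for affine programs. In: LICS (2018)
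\bibitem{korda} Korda, M.: Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058 (2026)
\bibitem{kl} Kreisel, G., Lacombe, D.: Ensembles r\'ecursivement mesurables et ensembles r\'ecursivement ouverts ou ferm\'es. C. R. Acad. Sci. Paris \textbf{245} (1957)
\bibitem{mat} Matiyasevich, Y.V.: Hilbert's Tenth Problem. MIT Press (1993)
\bibitem{monniaux} Monniaux, D.: The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146 (2026)
\bibitem{mukai} Mukai, S.: Counterexample to Hilbert's fourteenth problem for the 3-dimensional additive group. RIMS preprint 1343 (2001)
\bibitem{mmk} M\"ullner, J., Moosbrugger, M., Kov\'acs, L.: Strong invariants are hard: on the hardness of strongest polynomial invariants for (probabilistic) programs. In: POPL (2024). arXiv:2307.10902
\bibitem{nagata} Nagata, M.: On the 14-th problem of Hilbert. Amer. J. Math. \textbf{81} (1959)
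\bibitem{om} Ogura, M., Martin, C.F.: On the mean stability of a class of switched linear systems. arXiv:1409.6032 (2014)
\bibitem{sakai} Sakai, H.: Rational surfaces associated with affine root systems and geometry of the Painlev\'e equations. Comm. Math. Phys. \textbf{220} (2001)
\bibitem{so} Schreuder, A., Ong, C.-H.L.: Polynomial probabilistic invariants and the Optional Stopping Theorem. arXiv:1910.12634 (2019)
\bibitem{swko} Schreuder, A., Winkler, L., Kov\'acs, L., Ong, C.-H.L.: Polynomial invariants for probabilistic transition systems with unbounded support. arXiv:2609.02446 (2026)
\bibitem{steinberg} Steinberg, R.: Nagata's example. In: Algebraic Groups and Lie Groups. Cambridge University Press (1997)
\bibitem{tarski} Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of California Press (1951)
\bibitem{williams} Williams, D.: Probability with Martingales. Cambridge University Press (1991)
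\end{thebibliography}

\appendix

\section{Supplementary materials for Section~\ref{sec:background}}

\begin{proof}[of Lemma~\ref{lem:unbounded}]
The variables $G_k=\E[\,|M_k|\mid\calF_0]$ increase a.s.\ to a limit $G_\infty\in[0,\infty]$, and $\E(G_\infty)=\infty$ by monotone convergence. If $G_\infty$ is a.s.\ finite, put $h=G_\infty/2$. Otherwise let $h\ge0$ be a finite, non-integrable, $\calF_0$-measurable variable that is zero outside $\{G_\infty=\infty\}$. It exists because $\calF_0$ has no atoms. In both cases $T=\min\{k\mid G_k\ge h\}$ is $\calF_0$-measurable and a.s.\ finite, and
\[\textstyle
\E|M_T|=\sum_k\E\big(G_k\cdot1_{\{T=k\}}\big)\ge\E(h)=\infty .
\]
\qed
\end{proof}

\section{Supplementary materials for Section~\ref{sec:loops}}

\begin{proof}[of Proposition~\ref{prop:open}]
We write each set as the union of a sequence of open sets, defined by a computable sequence of first-order formulas over the reals with rational coefficients. This suffices. By quantifier elimination, each such set is a computable finite union of open intervals with algebraic endpoints, so we can enumerate the rational intervals inside it.

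For a word $\omega$ of branches, let $F_\omega$ be their composition and $p_\omega$ the product of their probabilities. Let $\calP_d$ be the space of polynomials of degree at most $d$. It is closed under composition with the branches.

\smallskip\noindent\emph{The set $\Cert(\Pi)$.}
Let $C_d$ be the set of biases with a non-vacuous certificate of degree at most $2d$. It is first-order definable by means of Gram matrices, since non-vacuity says that $V\circ\iota$ is not the zero polynomial. We show that it is open.

Let $V$ and $\alpha$ witness $\theta\in C_d$, and let $P^2$ be a summand of $V$ with $P\circ\iota\ne0$. Then $P\in\calP_d$. Let $W$ be the span of all $P\circ F_\omega$, and let $W_2$ be the span of the squares of members of $W$. The space $W_2$ is finite-dimensional, and $\pre$ preserves it for every bias. At the bias $\theta$ we have
\[
0\le p_\omega\cdot\pre^k\big((P\circ F_\omega)^2\big)\le\pre^{k+|\omega|}(P^2)\le\alpha^{k+|\omega|}V .
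\]
By Minkowski's inequality, $\pre^k(Q^2)\to0$ pointwise for every $Q\in W$. So $\pre$ has spectral radius below $1$ on $W_2$. By continuity, the spectral radius stays below some $\alpha'<1$ for all biases near $\theta$. For such a bias, the series
\[\textstyle
V'=\sum_{k\ge0}(\alpha')^{-k}\,\pre^k(P^2)
\]
converges in $\calP_{2d}$. Its terms are SOS, and so is its sum. Moreover $V'\ge P^2$, and $\pre(V')=\alpha'(V'-P^2)\le\alpha'V'$. Hence $V'$ is a non-vacuous certificate.

\smallskip\noindent\emph{The set $\Dom(\Pi)$.}
Fix $d$ and put $L=\dim\calP_d$. Call $Q\in\calP_d$ \emph{null} if $Q\circ F_\omega\circ\iota=0$ for all words $\omega$. Equivalently, $Q(X^k)=0$ a.s.\ for all $k$. Words of length at most $L$ suffice. Indeed, the subspaces cut out by the words of length at most $i$ decrease with $i$, and they remain constant once two consecutive ones agree.

Let $\|Q\|$ be the sum of the absolute values of all coefficients of all $Q\circ F_\omega\circ\iota$ with $|\omega|\le L$. This is a seminorm whose kernel is the space of null polynomials. The seminorm $\sum_{|\omega|\le L}\E|Q(F_\omega(X^0))|$ has the same kernel, so the two are equivalent.

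For $k\ge1$, let $C_{d,k}$ be the set of biases for which there are $P\in\calP_d$, a number $\alpha\in(0,1)$, and a subspace $W\subseteq\calP_d$ closed under composition with the branches, such that
\begin{enumerate}[(a)]
\item the differences $P\circ F_i-P\circ F_j$ lie in $W$ and are not all null;
\item $\sum_{|\omega|=k}p_\omega\|Q\circ F_\omega\|\le\alpha\|Q\|$ for all $Q\in W$.
\end{enumerate}
This is a first-order condition. It is open, because a small change of the bias multiplies each $p_\omega$ by a factor close to $1$. We claim that $\Dom(\Pi)=\bigcup_{d,k}C_{d,k}$. Note that the differences in (a) span the same space as the polynomials $Q_j$ in \eqref{eq:increment}. So they are all null exactly when the Doob martingale of $P$ is constant.

Suppose that (a) and (b) hold. Iterating (b) shows that $\sum_{|\omega|=i}p_\omega\|Q\circ F_\omega\|$ decays geometrically in $i$ for each $Q\in W$. Hence so does $\E|Q(X^i)|$. Applied to the $Q_j$, this gives \eqref{eq:summable}, and so the bias is in $\Dom(\Pi)$.

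Conversely, let $P\in\calP_d$ have a non-constant Doob martingale that satisfies (IUD). Put $W=\{Q\in\calP_d\mid\E|Q(X^k)|\to0\}$. By \eqref{eq:shift}, $W$ is closed under composition with the branches. The martingale converges in $L^1$, so all $Q_j$ lie in $W$, and (a) holds. For $Q\in W$ and any word $\omega'$,
\[\textstyle
\sum_{|\omega|=k}p_\omega\,\E\big|(Q\circ F_\omega)(F_{\omega'}(X^0))\big|\le p_{\omega'}^{-1}\,\E\big|Q(X^{k+|\omega'|})\big|\longrightarrow0\qquad(k\to\infty).
\]
So the left side of (b) tends to $0$ for each $Q\in W$. As a function of $Q$ it is a seminorm that vanishes on null polynomials. Since $W$ is finite-dimensional, the convergence is uniform on $\{Q\in W\mid\|Q\|\le1\}$. Hence (b) holds with $\alpha=1/2$ for large $k$.
\qed
\end{proof}

\end{document}
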